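# Type Isomorphisms in the Differential Calculus with Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Xu and Hu's differential calculus with integration, the Newton–Leibniz formula makes the types $B\to B$ and $B\times(B\to B)$ isomorphic. We ask which other types are isomorphic. We take $B=\mathbb R$ with smooth first-order primitives or $B=\mathbb C$ with entire ones, and terms without *fix*. Every sum-free type has a normal form given by its order, width and multiplicity, and we prove that order and width are invariants. Over $\mathbb C$ with sine and cosine, and over $\mathbb R$ with a certain finite set of smooth primitives, this yields a complete and decidable classification of all types, including sums. Over $\mathbb R$ without primitives the answer is different: at width one, multiplicity is also an invariant.

## 1 Introduction

Xu and Hu [17] extend the simply typed lambda-calculus with derivatives and integrals, and present the Newton–Leibniz formula as a duality between the two. The formula also says something about types. The programs
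$$f\mapsto (f(0),f'),\qquad (c,g)\mapsto \lambda x.\,c+\int_0^x g(y)\,dy$$
are mutually inverse, so $B\to B$ is isomorphic to $B\times(B\to B)$. How much of the structure of a type survives in such a calculus?

Two lines of work bear on this question. In the pure lambda-calculus with products, types are isomorphic only when they agree up to currying, distribution and reordering [13, 2]. The isomorphism above already falls outside that theory. In functional analysis, spaces of holomorphic functions remember their number of variables [10, 12], while spaces of smooth functions do not [16]. Those results concern continuous linear maps at first order, whereas we need to understand programs at every order.

Write $[A]$ for $A\to B$, with $[B^0]=B$. Our *normal types* are
$$N_1(d,k)=[B^d]^k,\qquad N_{h+1}(d,k)=[N_h(d,k)],$$
where $k\ge1$, and $d=0$ is allowed only for $h=1$. We call $h$ the *order*, $d$ the *width* and $k$ the *multiplicity*. For instance, $N_1(0,k)=B^k$ and $N_2(3,1)=(B^3\to B)\to B$.

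The main difficulty is to show that the width can be recovered however deeply it is nested. The idea is visible at order two. The functional $f\mapsto f(x_1)\cdots f(x_n)$ on $[B^d]$ depends on $dn$ scalars. A program that stores it in a type of width $d'$ has about $d'n$ scalars available, plus a fixed number of integration variables. If $d>d'$, this is too few for large $n$.

For terms without *fix*, and smooth or entire first-order primitives, our contributions are the following.

- Every sum-free type is isomorphic to a normal type, and every type to a finite sum of normal types. (Section 3)
- For any set of primitives, if $N_h(d,k)$ is a retract of $N_{h'}(d',k')$, then $(h,d)\le(h',d')$ lexicographically. (Section 4)
- Over $\mathbb C$ with $\sin$ and $\cos$, and over $\mathbb R$ with a certain finite set of smooth primitives, we classify all types. The sum-free types then form a chain of order type $\omega^2$ under retraction. (Section 5)
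- Over $\mathbb R$ without primitives, the types $N_h(1,k)$ are pairwise non-isomorphic. (Section 6)

We do not decide whether multiplicity is an invariant in the remaining cases, such as $\mathbb R$ with only $\sin$ and $\cos$.

## 2 Calculus

This section fixes the version of the calculus that we use, and states two lemmas on the shape of its programs.

### 2.1 Syntax

The base type $B$ is $\mathbb R$ or $\mathbb C$. A function on $B^n$ is *regular* if it is smooth, for $\mathbb R$, or entire, for $\mathbb C$. Types are built from $B$ by $\times$, $\to$ and $+$. A type is *sum-free* if it contains no $+$. It is *first-order* if it is a product of types $[B^e]$ with $e\ge0$.

Terms are those of the simply typed lambda-calculus with products and sums, with constants for:

- every scalar, and scalar addition, subtraction and multiplication;
- the members of a set $\mathcal P$ of regular functions $B^n\to B$, the *primitives*;
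- the derivative $(f,x)\mapsto f'(x)$ and the integral $(f,a,b)\mapsto\int_a^b f$, for $f:[B]$.

In [17], arithmetic, derivatives and integrals are also available at compound types. The reduction rules express these through the scalar operations, so we treat them as abbreviations. We omit *fix*. Equality in [17] is defined only for terms with a normal form, and a normal form contains no *fix*.

### 2.2 Semantics

We use a variant of the diffeological semantics [8]. A *space* is a set $X$ with a class of maps $B^m\to X$, called *plots*, that contains the constants and is closed under precomposition with regular maps. A *morphism* is a map that preserves plots.

The plots of $B$ are the regular functions. Plots of a product are pairs of plots, and a plot of a sum is a plot of one summand. The space $X\to Y$ consists of the morphisms. A map $\gamma$ into it is a plot if $(y,z)\mapsto\gamma(y)(\delta(z))$ is a plot for every plot $\delta$ of $X$. This gives a cartesian closed category with sums, in which all our constants are morphisms. An element is *definable* if a closed term denotes it.

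Sum-free types denote vector spaces. For a morphism $\Phi$ between them, put
$$D\Phi(a)[v]=\partial_\varepsilon\Phi(a+\varepsilon v)\big|_{\varepsilon=0}.$$
This is linear in $v$, and it is definable in $(a,v)$ when $\Phi$ is definable.

The chain rule $(\Phi\circ\gamma)'(0)=D\Phi(\gamma(0))[\gamma'(0)]$ holds for plots $\gamma$. To see this, write $\gamma(\varepsilon)=\gamma(0)+\varepsilon\psi(\varepsilon)$ with the plot $\psi(\varepsilon)=\int_0^1\gamma'(t\varepsilon)\,dt$. Then differentiate $\Phi(\gamma(0)+\delta\psi(\varepsilon))$ along $\delta=\varepsilon$.

### 2.3 Term Equality

The equality of [17] compares scalars by value, tuples and injections by components, and functions on closed arguments. We use only three of its properties: it is a congruence, terms with the same denotation are equal, and equal closed terms of type $B$ have the same value. Our results therefore hold for denotational and observational equality as well.

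**Definition 1.** A type $A$ is a *retract* of $A'$, written $A\lhd A'$, if there are closed terms $T:A\to A'$ and $S:A'\to A$ with $S\circ T$ equal to the identity. If $T\circ S$ is also equal to the identity, the types are *isomorphic*, written $A\cong A'$.

The terms $S$ and $T$ need not be linear. Precomposition with them shows that $[\,\cdot\,]$ preserves both relations.

### 2.4 Properties

A *probe* $\mu_y$ acts on regular functions of $y\in B^m$, where $m\ge0$. In each variable separately, it either integrates over $[0,1]$ or differentiates once at $0$. Probes commute with derivatives in other variables, and $\mu_z\mu_y$ is a probe in $(z,y)$.

We write $\sum\mu_y(\cdots)$ for a finite sum in which each summand has its own probe, number of variables, indices and auxiliary maps. The next two lemmas are proved in Appendix A.

**Lemma 2 (Kernels).** Let $\Pi=\prod_i[B^{e_i}]$, and let $t:\Pi\to B$ be definable. For each $n\ge0$ there are definable $q,p_l$ such that
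$$D^nt(\theta)[g^1,\dots,g^n]=\sum\mu_y\Big(q(\theta,y)\prod_{l=1}^n g^l_{i_l}\big(p_l(\theta,y)\big)\Big).$$

**Lemma 3 (Linear Terms).** Let $\Pi$ be first-order, and let $X,C$ be sum-free.

(a) If $S:\Pi\times[X]\to B$ is definable and linear in its second argument, then
$$S(\theta,G)=\sum\mu_y\big(q\cdot G(p)\big),$$
where $q,p$ are definable functions of $(\theta,y)$.

(b) If $S:\Pi\times[X]\times[C]\to B$ is definable and linear in its second argument, then
$$S(\theta,G,a)=\sum\mu_y\big(q\cdot G(p)\big)+\sum\mu_y\big(q\cdot Da(r)[v]\big),$$
where $q,p,r$ are definable functions of $(\theta,y,a)$, and $v$ is a definable function of $(\theta,y,a,G)$.

## 3 Normal Types

We first find the isomorphisms that exist for every $\mathcal P$. Those constructed between sum-free types in this section are linear and hold in the semantics, and so do the retractions.

**Example 4 (Two Functionals in One).** Given $F,G:[[B]]$, put
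$$H(f)=F(f')+\int_0^{f(0)}G\big(f-f(0)+y\big)\,dy .$$
Then $F(g)=H(\lambda x.\int_0^xg)$ and $G(f)=\partial_yH(f+y)|_{y=0}$. Conversely, if these two formulas define $F,G$ from an arbitrary $H$, the first formula returns $H$. Hence $[[B]]\cong[[B]]^2$.

Say that $X$ *absorbs* $Z$ if $X\cong X\times Z$. The Newton–Leibniz isomorphism, with a parameter of type $A$, gives
$$[B\times A]\cong[B\times A]\times[A].\tag{1}$$
The following lemma is the basic step of Pełczyński's decomposition method [11].

**Lemma 5.** If $Y$ absorbs $Z$ and is a linear retract of $X$, then $X$ absorbs $Z$.

*Proof.* Let $i:Y\to X$ and $r:X\to Y$ be linear with $ri=\mathrm{id}$. Let $(u,v):Y\to Y\times Z$ have inverse $w$. Since $r(x-irx)=0$, the maps
$$x\mapsto(x-irx+iurx,\ vrx),\qquad (x,z)\mapsto x-irx+iw(rx,z)$$
are mutually inverse. ∎

By currying and distributing $\to$ over $\times$, every sum-free type can be built from $B$ by $\times$ and $[\,\cdot\,]$. We define its *signature* as follows, ordering triples lexicographically.

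- $B$ has signature $(1,0,1)$.
- If $A$ has signature $(1,0,k)$, then $[A]$ has signature $(1,k,1)$. If $A$ has signature $(h,d,k)$ with $d\ge1$, then $[A]$ has signature $(h+1,d,k)$.
- A product of types with signatures $(1,d,k)$ and $(1,d,k')$ has signature $(1,d,k+k')$. Any other product has the larger of the two signatures.

For $\sigma=(h,d,k)$, write $N(\sigma)=N_h(d,k)$.

**Theorem 6 (Normal Types).** If $\sigma\le\sigma'$, then $N(\sigma)\lhd N(\sigma')$. Every sum-free type with signature $\sigma$ is isomorphic to $N(\sigma)$.

*Proof.* By (1), $[B^{d+1}]$ absorbs $[B^d]$, and hence $N_1(d,k)$. So $N_1(d,k)\lhd N_1(d+1,1)$. Together with $N_1(d,k)\lhd N_1(d,k+1)$, this proves the first claim at order one. In particular $B^{d+1}\lhd[B]$, so
$$N_1(d,k)\lhd[B^{d+1}]\lhd[[B]]=N_2(1,1).$$
Applying $[\,\cdot\,]$ repeatedly gives the remaining cases.

We prove the second claim by induction on the type. The only case that is not immediate is a product $N(\sigma)\times N(\sigma')$ where $\sigma\le\sigma'$ and multiplicities are not added. We must show that $N(\sigma')$ absorbs $N(\sigma)$.

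- Case $\sigma=(1,d,k)$. Then $\sigma'\ge(1,d+1,1)$, and Lemma 5 applies with $Y=[B^{d+1}]$.
- Case $\sigma$ has order at least two. Then $N(\sigma)=[C]$ with $[B]\lhd C$, so $C$ absorbs $B$ by Lemma 5. By (1), $[C]\cong[B\times C]\cong[C]\times[C]$. Now Lemma 5 applies with $Y=Z=N(\sigma)$. ∎

### Application: Types with Sums

**Corollary 7.** Every type is isomorphic to a finite nonempty sum of normal types, which can be computed from it. Two such sums are isomorphic exactly when their summands can be matched in isomorphic pairs.

*Proof.* Any two points of a sum-free type $A$ lie on a line, and a line is a plot. So a morphism from $A$ to a sum lands in a single summand. This gives
$$A\to\textstyle\sum_jA_j'\ \cong\ \sum_j(A\to A'_j)$$
for sum-free $A'_j$. The isomorphism is definable: inspect the value at $0$, and return $0$ in the branches that cannot occur. Distributivity, the law $(X+Y)\to Z\cong(X\to Z)\times(Y\to Z)$ and Theorem 6 now give the first claim.

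For the same reason, an isomorphism between two such sums sends each summand into a single summand, and so does its inverse. The two maps on indices are mutually inverse, since indices can be observed by case analysis. The restrictions to matched summands are then definable isomorphisms. The converse is clear. ∎

## 4 Separation

We now show that order and width cannot be changed by any program.

**Example 8 (Counting Polynomials).** Let $\mathcal P=\emptyset$. By Lemma 2, a linear definable map $[B^2]\to[B]$ sends polynomials of degree at most $L$ to polynomials of degree $O(L)$. The former space has dimension about $L^2/2$, so the map is not injective.

**Theorem 9 (Separation).** For either base type and any $\mathcal P$, if $N_h(d,k)\lhd N_{h'}(d',k')$, then $(h,d)\le(h',d')$.

The proof first lowers the order to two. It then extracts a factorization through functions of too few variables, and refutes it by a count like that of Example 8.

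Lowering the order leaves errors, which come from the second sum in Lemma 3(b). We attach to each error an auxiliary function $\chi_i$ of many variables, which the error can inspect only along a set of smaller dimension.

**Lemma 10 (Descent).** Let $h\ge2$ and $d,d'\ge1$. Put $A_i=N_i(d,k)$ and $A_i'=N_i(d',k')$, and suppose $A_h\lhd A'_h$. For each $0\le j\le h-2$ there are integers $M_1,\dots,M_j$ and an identity
$$\chi_1(s_1)\cdots\chi_j(s_j)\,a(c)=\sum\mu_z\big(S_{\theta,z}(T_{\theta,z}a)(c)\big)+\sum\mu_z\big((\partial^\alpha\chi_i)(\gamma(\theta_{<i},z))\,R(\theta,z,a,c)\big)\tag{2}$$
with the following properties.

- It holds for all definable $a\in A_{h-j}$, $c\in A_{h-j-1}$ and $\theta=(s_i,\chi_i)_{i\le j}$, where $s_i\in B^{M_i}$ and $\chi_i\in[B^{M_i}]$. Here $\theta_{<i}$ denotes the first $i-1$ pairs.
- $S,T,\gamma,R$ are definable in all their arguments. The maps $T_{\theta,z}:A_{h-j}\to A'_{h-j}$ and $S_{\theta,z}:A'_{h-j}\to A_{h-j}$ are linear.
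- In each summand of the second sum, called an *error term*, we have $1\le i\le j$ and $|\alpha|\le1$, the factor $R$ does not depend on $\chi_i$, and
$$\dim z+M_1+\dots+M_{i-1}<M_i.\tag{3}$$

*Proof.* For $j=0$, the retraction gives $S(T(\delta a))(c)=\delta\,a(c)$ for every scalar $\delta$. Differentiating at $\delta=0$ gives (2), with the linear maps $DT(0)$ and $DS(T0)$.

Suppose (2) holds for some $j<h-2$. Put $C=A_{h-j-2}$, $A=[C]$ and $A'=A'_{h-j-1}$. Then (2) concerns the application of an element of $[A]$ to an element of $A$.

Given definable $a\in A$ and $c\in C$, take these two elements to be $\mathrm{ev}_c=\lambda b.\,b(c)$ and $\delta a$. Differentiate at $\delta=0$. The left side becomes $\prod_i\chi_i(s_i)\,a(c)$, and the error terms keep their form.

For a summand of the first sum, put $G_c=T_{\theta,z}(\mathrm{ev}_c)$ and expand $S_{\theta,z}(G_c)(\delta a)$ by Lemma 3(b). We suppress the arguments $\theta,z,y$. The derivative is a sum of probes $\mu_z\mu_y$ applied to terms of three kinds:
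$$Dq(0)[a]\cdot G_c(p(0)),\qquad q(0)\cdot DG_c(p(0))\big[Dp(0)[a]\big],\qquad q(0)\cdot Da(r(0))\big[v(0,G_c)\big].$$
The first two kinds have the form $S'(T'a)(c)$ with linear $T':A\to A'$ and $S':A'\to A$.

- For the first, let $T'a$ be the constant function with value $Dq(0)[a]$, and let $S'a'=\lambda c.\,a'(0)\,G_c(p(0))$.
- For the second, let $T'a=Dp(0)[a]$ and $S'a'=\lambda c.\,q(0)\,DG_c(p(0))[a']$.

Choose $M_{j+1}>\dim(z,y)+M_1+\dots+M_j$ for all terms of the third kind. Since $C$ absorbs $B$, there is a definable linear isomorphism $(\ell,\kappa):C\to B^{M_{j+1}}\times C$. Call its inverse $\iota$, and substitute
$$a:=\lambda b.\,\chi_{j+1}(\ell b)\,a_1(\kappa b),\qquad c:=\iota(s_{j+1},c_1).$$
Then $a(c)=\chi_{j+1}(s_{j+1})\,a_1(c_1)$. The substitution is linear in $a_1$, so the first two kinds keep their form. So do the old error terms. In the third kind,
$$Da(r)[v]=\sum_l(\partial_l\chi_{j+1})(\ell r)\,(\ell v)_l\,a_1(\kappa r)+\chi_{j+1}(\ell r)\,Da_1(\kappa r)[\kappa v].$$
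Here $r=r(0)$ depends only on $z,y$ and the old $\theta$. Neither $q(0)$ nor $v(0,G_c)$ depends on $\chi_{j+1}$. These are therefore error terms with $i=j+1$ and $\gamma=\ell r$. ∎

A *kernel operator* is a multilinear map on regular functions of the form
$$\Phi(\varphi_1,\dots,\varphi_r)(u)=\sum\mu_y\Big(q(u,y)\prod_l\varphi_l(p_l(u,y))\Big),$$
with $q,p_l$ regular. Kernel operators are closed under derivatives in $u$, regular substitutions for $u$, and products with disjoint sets of arguments. They are continuous for the seminorms
$$\|\varphi\|_\rho=\max_{|\alpha|\le\rho}\ \sup_{|u|_\infty\le\rho}|\partial^\alpha\varphi(u)|.$$
Consider a definable scalar function of scalars $u$ and first-order function arguments. By Lemma 2, its derivatives in the function arguments, taken at $0$, are kernel operators.

**Lemma 11 (Factorization).** In Lemma 10, let $k=1$, $d>d'$ and $j=h-2$. Put $M=\sum_iM_i$. For some $n\ge1$, with $W=M+dn$, there is an identity
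$$\prod_{i=1}^j\chi_i(s_i)\sum_{\tau\in\mathfrak S_n}\prod_{l=1}^ng_{\tau(l)}(x_l)=\sum\Lambda\big(\Phi(\chi,g)\big)(s,x)\tag{4}$$
for all polynomials $\chi_i\in[B^{M_i}]$, $g_l\in[B^d]$ and all $(s,x)\in B^W$. The right side is a finite sum. In each summand $\Lambda$ and $\Phi$ are kernel operators, and $\Phi(\chi,g)$ is a function of fewer than $W$ variables.

*Proof.* Identity (2) now computes $\prod_i\chi_i(s_i)\,F(f)$ for $F\in[[B^d]]$ and $f\in[B^d]$. Since $f$ is first-order, Lemma 3(a) applies. After enlarging $z$, the first sum becomes
$$\sum\mu_z\Big(q(\theta,z,f)\cdot(T_{\theta,z}F)\big(p(\theta,z,f)\big)\Big),\qquad p(\theta,z,f)\in[B^{d'}]^{k'}.$$
Let $m$ bound $\dim z$ in these summands. Since $d>d'$, we can choose $n$ with
$$m+2M+d'(n+j)<M+dn=W.\tag{5}$$

Take $F=F_x=\lambda f.\prod_{l}f(x_l)$ and $f=\sum_l\varepsilon_lg_l$. Replace each $\chi_i$ by $\eta_i\chi_i$. Differentiate once in each of the $n+j$ variables $\varepsilon_l,\eta_i$, at $0$. The left side of (2) becomes that of (4). We examine the two sorts of summand on the right.

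*Summands of the first sum.* The function $H(\theta,z,x,\tilde f)=(T_{\theta,z}F_x)(\tilde f)$ is definable on a first-order type. By the product and chain rules, the derivative of $q\cdot H(\theta,z,x,p)$ is a finite sum of terms
$$\partial_{J_0}q\cdot D^{|I|+r}H\big[(\chi_i)_{i\in I},\ \partial_{J_1}p,\dots,\partial_{J_r}p\big],$$
all evaluated at $\varepsilon=\eta=0$. The sets $\{\eta_i:i\in I\},J_0,\dots,J_r$ partition the $n+j$ variables. The sets $J_1,\dots,J_r$ are nonempty, so $r\le n+j$. The base point of $D^{|I|+r}H$ depends only on $(s,z,x)$.

Expand this derivative of $H$ by Lemma 2. Each resulting summand evaluates every $\chi_i$ with $i\in I$ at a point $w_i$, and one component $c_l$ of every $\partial_{J_l}p$ at a point $u_l$. These points, and the coefficient $Q$, are regular functions of $(s,x,z,y)$. Now regard $w$ and $u$ as independent variables, and set
$$\Phi(\chi,g)(s,z,w,u)=\partial_{J_0}q\cdot\prod_{i\in I}\chi_i(w_i)\prod_{l=1}^r(\partial_{J_l}p)_{c_l}(u_l).$$
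This is a product of kernel operators with disjoint arguments. It has at most $M+m+M+d'(n+j)$ variables, which is less than $W$ by (5). The summand is $\Lambda(\Phi(\chi,g))$, where
$$\Lambda\varphi(s,x)=\mu_z\mu_y\Big(Q\cdot\varphi\big(s,z,w(s,x,z,y),u(s,x,z,y)\big)\Big).$$

*Error terms.* An error term with index $i$ is linear in $\eta_i$. Let $\gamma_0(s_{<i},z)$ be the value of $\gamma$ at $\eta=0$. The derivative of the term is a finite sum of expressions
$$\mu_z\big((\partial^\beta\chi_i)(\gamma_0(s_{<i},z))\cdot K(s,x,z)\big).$$
Here $K$ is a product of derivatives of $\gamma$ and $R$. It is therefore a kernel operator in $g$ and the $\chi_{i'}$ with $i'\ne i$. Writing out $K$ gives summands $\Lambda(\Phi(\chi,g))$ as before, with
$$\Phi(\chi,g)(s_{<i},z,w,u)=(\partial^\beta\chi_i)(\gamma_0(s_{<i},z))\prod_{i'\neq i}\chi_{i'}(w_{i'})\prod_{l=1}^ng_l(u_l).$$
By (3), this function has fewer than $M_i+(M-M_i)+dn=W$ variables. ∎

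The last step is an approximation argument in the manner of Kolmogorov [10]. It uses an elementary fact:

**(R)** An $N\times N$ matrix that differs from the identity by less than $1/N$ in every entry has rank $N$.

**Lemma 12 (Rank).** No identity of the form (4) exists.

*Proof.* Fix a large integer $L$. Consider the integer vectors $\xi\in\mathbb N^W$ whose coordinates lie in $(L,2L]$ on the block $s$, and in $(lL,(l+1)L]$ on the block $x_l$. There are $L^W$ of them.

Put $e_\xi(u)=\prod_t\cos(\xi_tu_t)$, and let $\chi^\xi_i,g^\xi_l$ be its factors on the individual blocks. Taylor polynomials of these functions converge in every seminorm, so (4) holds for them.

Multiply (4) by $\pi^{-W}e_{\xi'}$ and integrate over $[0,2\pi]^W$. The frequency ranges of the $x_l$ are disjoint, so only $\tau=\mathrm{id}$ contributes. The left side thus gives the identity matrix indexed by $(\xi,\xi')$.

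Consider one summand on the right. Let $\varphi_\xi=\Phi(\chi^\xi,g^\xi)$, a function of $w\le W-1$ variables. For some $\rho$ we have $\sup_{[0,2\pi]^W}|\Lambda\varphi|=O(\|\varphi\|_\rho)$. Choose $b>1$ with $b(W-1)<W$. We claim that all the $\varphi_\xi$ lie within $O(L^{-W-1})$, in $\|\cdot\|_\rho$, of one space of dimension $O(L^{bw})$.

- Case $B=\mathbb C$. The kernel formula gives $|\varphi_\xi|=O(e^{cL})$ on any fixed polydisc, for some $c$. Truncate the Taylor series at degree $L^b$. Cauchy's estimates on a sufficiently large polydisc bound the error by $O(e^{cL}2^{-L^b})$.
- Case $B=\mathbb R$. The kernel formula gives $|\partial^\alpha\varphi_\xi|=O(L^{c+|\alpha|})$ on compact sets, with $c$ independent of $\alpha$. Multiply by a fixed cutoff equal to $1$ near $[-\rho,\rho]^w$, extend periodically, and truncate the Fourier series at frequency $L^b$. For every large $N$, integration by parts bounds the error by $O(L^{c+N+b(\rho+w-N)})$. Since $b>1$, a large $N$ suffices.

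Replace each $\varphi_\xi$ by its approximation. The resulting matrix has rank $O(L^{b(W-1)})=o(L^W)$, and it differs from the identity by $O(L^{-W-1})$ in every entry. This contradicts (R). ∎

*Proof of Theorem 9.* Suppose $(h,d)>(h',d')$. By Theorem 6,
$$N_{h'}(d'+1,1)\lhd N_h(d,k)\lhd N_{h'}(d',k').$$
If $d'=0$, this gives $B^{k'+1}\lhd B^{k'}$, which is impossible by the rank of the Jacobian. Otherwise we may assume $h'\ge2$, by applying $[\,\cdot\,]$ if necessary. Lemmas 11 and 12 then contradict each other. ∎

### Application: Isomorphisms That Cannot Be Programmed

The Fréchet spaces $C^\infty(\mathbb R^d)$, $d\ge1$, are all isomorphic, by the Valdivia–Vogt representation [16]. Continuous linear maps preserve plots. So over $\mathbb R$, the types $N_h(d,1)$ and $N_h(1,1)$ have isomorphic denotations. By Theorem 9, for $d\ge2$ no such isomorphism is definable in both directions, even if every smooth function is a primitive.

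## 5 Classification

It remains to consider the multiplicity. Say that the calculus has *doubling* if $[B]\cong[B]^2$.

**Example 13 (Even and Odd Parts).** Let $B=\mathbb C$ and $\sin,\cos\in\mathcal P$, so that $e^{iu}$ is definable. The map $(g,h)\mapsto\lambda x.\,g(x^2)+x\,h(x^2)$ is a bijection from $[B]^2$ to $[B]$. To define its inverse, put
$$Ef(z)=(1+2z\,\partial_z)\,\frac1{2\pi}\int_0^1\!\!\int_0^{2\pi}f\big(t(1-t)z\,e^{iu}+e^{-iu}\big)\,du\,dt .$$
The normalized double integral kills odd powers. It sends $x^{2n}$ to
$$\binom{2n}{n}\frac{n!^2}{(2n+1)!}\,z^n=\frac{z^n}{2n+1}.$$
So $E$ sends $\sum_nf_nx^n$ to $\sum_nf_{2n}z^n$. The inverse is given by $g=Ef$ and $h=E\big(\lambda x.\int_0^1f'(tx)\,dt\big)$. Hence this calculus has doubling.

Over the reals we use a Hilbert hotel construction. Its primitives are not analytic, so they fall outside the simplifying assumption of [17] that primitives satisfy Taylor's theorem.

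**Lemma 14.** There is a finite set $\mathcal P_0$ of smooth functions $\mathbb R\to\mathbb R$ such that the real calculus has doubling whenever $\mathcal P\supseteq\mathcal P_0$.

*Proof.* Take a smooth $\psi$ supported in $(-1,1)$ with $\sum_{j\in\mathbb Z}\psi(x-j)^2=1$. Take distinct points $s_{n,j}\in4\mathbb Z$, for $n\ge0$ and $j\in\mathbb Z$. Define
$$i_nf(x)=\sum_j\psi(x-s_{n,j})f(x-s_{n,j}+j),\qquad r_nF(x)=\sum_j\psi(x-j)F(x-j+s_{n,j}).$$
Then $r_ni_m=\delta_{nm}\,\mathrm{id}$. The sums $P=\sum_ni_nr_n$, $U=\sum_ni_{n+1}r_n$ and $V=\sum_ni_nr_{n+1}$ are locally finite. These relations show that
$$F\mapsto(F-PF+VF,\ r_0F),\qquad (G,f)\mapsto G-PG+UG+i_0f$$
are mutually inverse.

For definability, consider an operator $f\mapsto\sum_ca_c(x)f(x+t_c)$, where $c$ runs over a coset of $4\mathbb Z$ and $a_c$ is smooth and supported in $[c-1,c+1]$. It equals $f\mapsto a(x)f(p(x))$, where $a=\sum_ca_c$ and $p$ is a smooth function equal to $x+t_c$ on each of these intervals. So two primitives define it.

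The operator $i_0$ has this form. Splitting $j$ modulo $4$ makes $r_0$ a sum of four such operators. Each of $P,U,V$ is a sum of three, because only three integer translates of $\psi$ meet $(-1,1)$. ∎

**Theorem 15 (Classification).** Suppose the calculus has doubling. This holds if $B=\mathbb C$ and $\sin,\cos\in\mathcal P$, or if $B=\mathbb R$ and $\mathcal P\supseteq\mathcal P_0$. Then every sum-free type is isomorphic to exactly one member of the chain
$$B\lhd B^2\lhd\cdots\lhd N_1(1,1)\lhd N_1(2,1)\lhd\cdots\lhd N_2(1,1)\lhd N_2(2,1)\lhd\cdots,$$
and no member is a retract of an earlier one. Every type is isomorphic to a finite nonempty sum of members, unique up to reordering. In particular, isomorphism is decidable.

*Proof.* Doubling, with $d-1$ scalar parameters, gives $[B^d]\cong[B^d]^2$ for $d\ge1$. Hence $N_h(d,k)\cong N_h(d,1)$. Theorem 6 now gives existence and the retractions in the chain. Strictness follows from Theorem 9, and from the rank of the Jacobian for the types $B^k$. Corollary 7 extends the result to all types. ∎

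### Application: Comparing Interfaces

Consider the type
$$\big((B\to B)\to(B\to B\to B)\to B\big)\times(B^5\to B).$$
Its signature is $(2,2,1)$. Its programs can therefore be converted to and from programs of type $(B^2\to B)\to B$ without loss. They cannot be stored recoverably in $(B\to B)\to B$, or in any finite power of that type.

## 6 Discussion

The hypothesis of Theorem 15 cannot be dropped.

**Theorem 16.** Let $B=\mathbb R$ and $\mathcal P=\emptyset$. For every $h\ge1$, we have $N_h(1,k)\lhd N_h(1,k')$ if and only if $k\le k'$.

The proof is in Appendix B. Together with Theorems 6 and 9, it classifies the sum-free types of width at most one in this calculus.

Here the definable elements of $[B]$ are the polynomials. The map $(g,h)\mapsto g(x^2)+x\,h(x^2)$ of Example 13 is still a definable bijection on them, but Theorem 16 shows that its inverse is not definable.

## 7 Related Work

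**Type Isomorphisms.** Soloviev [13] and Bruce, Di Cosmo and Longo [2] classified isomorphisms in the pure calculus with products. With sums and type variables there is no finite axiomatization [6], and Ilik [9] gave partial completeness and decidability results. Retracts in the pure calculus were studied by Stirling [14]. The closest work in spirit is that of Clairambault [3], who found new isomorphisms in a language with higher-order references and natural numbers. In extensional arithmetic, pairing reduces finite types to pure types [15], so width disappears. To our knowledge, isomorphisms have not been classified before for a calculus with integration.

**Calculi with Integration.** The calculus is that of Xu and Hu [17]. Antiderivatives and the fundamental theorems have also been axiomatized categorically [5, 4]. The splitting of a function into its initial value and derivative is classical.

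**Function Spaces.** The case $h=h'=1$ of Theorem 9 over $\mathbb C$ also follows from the approximative dimension of Kolmogorov [10]; see Rolewicz [12]. Lemma 12 adapts that counting idea, and Lemmas 5 and 14 adapt Pełczyński's method [11]. The new steps are the descent and the factorization, which bring such a count to bear on programs of arbitrary order.

## 8 Conclusion

Integration makes many types isomorphic, but it preserves their order and width. When the calculus has doubling, these invariants give a full classification. Two questions about multiplicity remain open.

- *Real analytic primitives.* Does the real calculus with only $\sin$ and $\cos$ have doubling?
- *No primitives.* Is multiplicity an invariant over $\mathbb R$ at width at least two, or over $\mathbb C$ at positive width?

## Appendix A: Calculus Properties

We use normalization with commuting conversions, and the subformula property [7, Chapter 10]. A term of type $B$ whose free variables and constants are sum-free has the same denotation as an $\eta$-long normal term without sums.

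If the variables are first-order, such a term has one of three forms:
$$f(t_1,\dots,t_e),\qquad \partial_xu\big|_{x=t_1},\qquad \int_{t_1}^{t_2}u\,dx .$$
Here $f$ is a variable or a first-order constant, $e\ge0$, and $u$ and the $t_l$ are again such terms. In particular, when $\mathcal P=\emptyset$, every definable function of scalars is a polynomial.

*Proof of Lemma 2.* The case $n=0$ is trivial. For $n=1$ we use induction on the normal term, for all first-order contexts at once. The required form is preserved by sums, by multiplication with definable functions, and by probes.

- Case $t=f_i(t_1,\dots,t_e)$, with $f_i$ a variable. Then
$$Dt[g]=g_i(t_1,\dots,t_e)+\sum_l(\partial_lf_i)(t_1,\dots,t_e)\,Dt_l[g].$$
If the head is a constant, the first summand is absent.
- Case $t=\partial_xu|_{x=t_1}$. Then
$$Dt[g]=(\partial_x^2u)(\theta,t_1)\,Dt_1[g]+\partial_y\big(D_\theta u(\theta,t_1+y)[g]\big)\big|_{y=0}.$$
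- Case $t=\int_{t_1}^{t_2}u\,dx$. Then
$$Dt[g]=u(\theta,t_2)Dt_2[g]-u(\theta,t_1)Dt_1[g]+(t_2-t_1)\int_0^1D_\theta u\big(\theta,t_1+y(t_2-t_1)\big)[g]\,dy.$$

In the last two cases, the induction hypothesis for $u$ is used in the context $(\theta,x)$, with direction $(g,0)$.

To pass from $n$ to $n+1$, differentiate the formula in $\theta$. Expand the derivatives of $q$ and of the components of $p_l$ by the case $n=1$. Write each factor $(\partial_rg)(p)$ as $\partial_yg(p+y\mathbf e_r)|_{y=0}$, with a fresh variable $y$ and the $r$-th unit vector $\mathbf e_r$. ∎

*Proof of Lemma 3.* We prove (b); part (a) is the same argument without $a$.

In a normal term for $S$, consider the maximal subterms headed by $G$ or $a$. The only binders above them belong to derivatives and integrals, so they bind scalars. Replace the $l$-th such subterm by $f_l(x)$, where $f_l$ is fresh and $x$ lists these bound scalars. This gives a definable $t$ on a first-order type, with
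$$S(\theta,G,a)=t\big(\theta,(\varphi_l(\theta,G,a))_l\big).$$
Each $\varphi_l$ is either $\lambda x.\,G(p_l(\theta,x,G,a))$ or $\lambda x.\,a(r_l(\theta,x,G,a))$.

By linearity, $S(\theta,G,a)=\partial_\delta S(\theta,\delta G,a)|_{\delta=0}$. The corresponding derivative of $\varphi_l$ is either
$$\lambda x.\,G(p_l(\theta,x,0,a))\qquad\text{or}\qquad\lambda x.\,Da(r_l(\theta,x,0,a))\big[\partial_\delta r_l(\theta,x,\delta G,a)|_{\delta=0}\big].$$
Now apply the chain rule and Lemma 2. The base point $(\theta,(\varphi_l(\theta,0,a))_l)$ does not depend on $G$, so the result has the stated form. ∎

## Appendix B: Proof of Theorem 16

Theorem 6 gives one direction. For the other, assume $N_h(1,k)\lhd N_h(1,k')$. We use the standard facts on semialgebraic sets in [1].

### B.1 Reduction to First Order

We find linear definable maps $T:[B]^k\to[B]^{k'}$ and $S:[B]^{k'}\to[B]^k$ such that $ST-\mathrm{id}$ has finite rank. It suffices to check this on polynomials, since these are dense and the maps are continuous by Lemma 2. For $h=1$, differentiate the retraction at $0$.

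For $h\ge2$, apply Lemma 10 with $j=h-2$, and choose the pairs $(s_i,\chi_i)$ successively. Once $\theta_{<i}$ is fixed, the maps $z\mapsto\gamma(\theta_{<i},z)$ with index $i$ are finitely many polynomial maps in fewer than $M_i$ variables. So some nonzero polynomial vanishes on all their images. Let $\chi_i$ be its square, scaled so that $\chi_i(s_i)=1$ at some point $s_i$. Since $|\alpha|\le1$, all error terms then vanish.

Applying Lemma 3(a) to both linear maps in (2) gives
$$F(f)=\sum\mu_y\big(q(y,f)\,F(Q_y(f))\big)\tag{6}$$
for all definable $F$ and polynomial $f\in[B]^k$. Each $Q_y$ is a composite of definable maps $[B]^k\to[B]^{k'}\to[B]^k$. Let $Y$ be the disjoint union of the unit cubes of the summands, and let $m$ bound their dimensions.

Fix a polynomial $f$. Then $f$ and all the $Q_y(f)$ lie in one finite-dimensional space of polynomials. Every polynomial function on this space is the restriction of a definable $F$. It follows that $f=Q_y(f)$ for some $y\in Y$. Otherwise, polynomial approximations in $C^m$ to a bump function at $f$ would contradict (6).

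The $Q_y(0)$ span a finite-dimensional space $U$. Let $\Delta_y$ be $\mathrm{id}-DQ_y(0)$, followed by the quotient by $U$. Applying the previous paragraph to $\varepsilon f$ gives $y_\varepsilon$ with $\Delta_{y_\varepsilon}f=O(\varepsilon)$. By compactness, $\Delta_yf=0$ for some $y\in Y$.

Thus every finite-dimensional space $V$ of polynomials is covered by the kernels of the $\Delta_y$. Some $\Delta_y$ has rank at most $m$ on $V$, since otherwise the union of these kernels would have semialgebraic dimension less than $\dim V$. The set of such $y$ is compact, and it decreases as $V$ grows. So one $y$ works for every $V$. The chain rule factors $DQ_y(0)$ as the required $ST$.

### B.2 Critical Values

By Lemma 2, each entry of the matrix of operators $T$ is a finite sum of operators
$$f\mapsto\int_{[0,1]^m}q(x,y)\,f^{(r)}(p(x,y))\,dy,$$
with $p,q$ polynomials. Call $(x,y)$ *critical* if $y$ is a critical point of $p(x,\cdot)$ restricted to the open face of the cube that contains $y$. Vertices are always critical.

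Fix an odd increasing diffeomorphism $t:\mathbb R\to\mathbb R$ with $t(x)=\log\log x$ for large $x$. We claim that there is a constant $c$ such that, at critical points with $u=p(x,y)$ and $|u|\to\infty$,
$$\big||t(u)|-|t(x)|\big|\le c,\qquad \left|\frac{t'(u)\,\partial_xp}{t'(x)}\right|\to1.\tag{7}$$

For each $x$ there are finitely many critical values. So for large $|x|$, they lie on finitely many semialgebraic branches $u(x)$.

On a branch, $\partial_xp=u'(x)$ at all its critical points, except over finitely many $x$. Indeed, if the exceptional $x$ filled an interval, we could choose on a subinterval a $C^1$ semialgebraic family $y(x)$ of exceptions in one open face. Differentiating $u(x)=p(x,y(x))$ would give a contradiction.

A large $|u|$ forces a large $|x|$ and an unbounded branch. On such a branch, the Puiseux expansion gives $|u|\sim C|x|^\lambda$ and $xu'/u\to\lambda$, for some $C,\lambda>0$. This implies (7).

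### B.3 Counting Frequencies

We use non-stationary phase on $[0,1]^m$ and on $\mathbb R\times[0,1]^m$. Suppose that at no point of the compact support of the amplitude is the phase $\phi$ critical along the open face containing that point. Then the integral of the amplitude against $e^{i\lambda\phi}$ is $O(\lambda^{-N})$ for every $N$, uniformly over compact families. To see this, use a partition of unity to build a vector field $X$, tangent to all faces, with $X\phi=1$ on the support. Integration by parts along $X$ has no boundary terms.

Extend $S$ and $T$ to complex-valued functions. Fix $0<\varepsilon<1$. Take $a$ so large that, when $|t(u)|\ge a-1$, the bound in (7) holds and the ratio is within $\varepsilon/2$ of $1$. Let $\chi$ be smooth, equal to $1$ on $[a,2a]$, and supported in $[a-1,2a+1]$.

In each of the $k$ components, take the test functions
$$f(u)=\chi(\pm t(u))\,e^{i\tau t(u)},\qquad \tau=2\pi n/a,\quad n\in\mathbb Z,\quad L<|n|\le2L.$$
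There are $4kL$ of them. They are orthonormal for the measure $dt/a$ on $I=\{a\le|t|\le2a\}$. Choose $\rho$ with $\sup_I|S\varphi|=O(\|\varphi\|_\rho)$.

Let $\chi_\pm$ be cutoffs equal to $1$ near $\pm t\in[a-1-c,\,2a+1+c]$, and supported inside $t$-intervals of length $a'=a+2c+4$. By (7), wherever $1-\chi_+-\chi_-\ne0$, the amplitude in $Tf$ meets no critical point. So
$$\|(1-\chi_+-\chi_-)Tf\|_\rho=O(L^{-N})\quad\text{for every }N.$$

Next expand $\chi_\pm Tf$ in a Fourier series in $t$ of period $a'$. The coefficient at frequency $\tau'$ is a sum of integrals with phase $\tau\,t(p(x,y))-\tau'\,t(x)$ and amplitude polynomial in $\tau$. At a stationary point, $(x,y)$ is critical and $|\tau'/\tau|$ is the ratio in (7). Hence the coefficient is $O((|\tau|+|\tau'|)^{-N})$ for every $N$, unless
$$(1-\varepsilon)|\tau|\le|\tau'|\le(1+\varepsilon)|\tau|.$$

Keep only the frequencies that satisfy this for some test function, and multiply by fixed cutoffs equal to $1$ on the supports of $\chi_\pm$. Then all the $Tf$ lie within $O(L^{-N})$, in $\|\cdot\|_\rho$, of one space of dimension
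$$4k'(1+3\varepsilon)\frac{a'}{a}L+O(1).$$

Apply $S$ and take inner products on $I$ with the test functions. Since $ST-\mathrm{id}$ has finite rank, (R) gives
$$4kL\le4k'(1+3\varepsilon)\frac{a'}aL+O(1).$$
Let $L\to\infty$, then $a\to\infty$, and finally $\varepsilon\to0$. We obtain $k\le k'$. ∎
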